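\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Latching chains of nearly quadratic length in Hebbian networks with synaptic depression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In latching models of priming, a recalled memory is destabilized by synaptic depression and gives way to an overlapping one. Chossat, Krupa and Lavigne described such sequences as heteroclinic chains in a firing rate network with symmetric Hebbian weights, and found them to be short and dependent on fine tuning. We determine, up to a factor $N^{o(1)}$, how long the chains of their model can be in a network of $N$ neurons. We assume that the patterns have a fixed size, that each transition exchanges one neuron, and that the inhibition parameters stay below a sufficiently large constant. If consecutive patterns share one neuron, the length is bounded independently of $N$. If they share two or more, the maximal length is $N^{2-o(1)}$; for an overlap of exactly two it is also $o(N^2)$. The long chains can carry arbitrary messages: with a designed neural code, every word of length $N^{2-o(1)}$ over a fixed alphabet is replayed by the Hebbian matrix of the chain's own patterns. Replay starts from a short ordered cue and continues indefinitely under every realization of a bounded, persistent noise, provided the noise is small and the depression slow enough for the given $N$. The inverse gain must scale with the self-coupling, but the admissible range of inhibition and the admissible absolute error on each weight do not depend on $N$.
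\end{abstract}

\section{Introduction}

A stimulus can call up a series of related memories that were not themselves presented. This underlies priming, and it is often modelled by \emph{latching dynamics} \cite{Treves,Lerner}. Memories are stable states of an attractor network, related memories share active neurons, and a slow process such as synaptic depression \cite{TPM} moves the network from each state to an overlapping one. The Hebbian rule, however, only records which neurons were active together. It produces a symmetric matrix, and it is not clear how much ordered information such a matrix can deliver.

Chossat, Krupa and Lavigne \cite{CKL} made this question accessible to analysis. Building on \cite{CK}, they placed the memories at vertices of a cube and represented latching by \emph{heteroclinic chains} along its edges. They asked which combinations of overlap, depression and noise allow such chains. For patterns of two neurons they showed that the weights must increase along the chain. They concluded that Hebbian latching is possible but needs fine tuning, and that long chains are impracticable. Their largest Hebbian example uses 61 neurons and many auxiliary patterns for a chain of four memories.

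K\"oksal Ers\"oz et al.\ \cite{KE1} removed the need for increasing weights by allowing \emph{excitable} connections, in which noise has to carry the state across a basin boundary. The direction is then set by the history of depression. Their networks hold $N-1$ patterns on $N$ neurons, and each transition may fail. Branching and gain control in this model were studied in \cite{KE2,KE3}. Depression is also known to propel a bump of activity through a symmetric network with a spatial structure \cite{York,Romani}, and a mean-field theory of latching Potts networks is given in \cite{Basu}. Other analyses of sequential retrieval build the direction into the couplings, either in the weights \cite{SK}, in nonlinear interactions \cite{Chaudhry}, or in a transition matrix acting on slow variables \cite{Betteti}. Designed asymmetric matrices can have superpolynomial or exponentially long orbits \cite{Kumar,Muscinelli}, although the content of these orbits is not freely prescribed. For \emph{static} sparse memories, a capacity close to $N^2$ goes back to \cite{Willshaw}.

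We show that the model of \cite{CKL}, with its symmetric Hebbian rule and no auxiliary patterns, reaches a capacity of this order for ordered recall. The obstruction found in \cite{CKL} is specific to an overlap of one neuron. Two shared neurons have been active for different lengths of time, and the difference between their synaptic resources tells the network which way to go. For bounded inhibition and transitions that exchange one neuron, the longest chain therefore jumps from $O(1)$ to $N^{2-o(1)}$ patterns when the overlap passes from one to two (Theorem~\ref{th:cap}). The long chains are followed for all time by the full noisy system, if depression is slow and noise is small (Theorem~\ref{th:replay}). With a suitable code they spell any prescribed word (Theorem~\ref{th:words}).

Two observations make this possible. First, the exponentials of the switching times obey a linear recurrence with positive coefficients, so that the rhythm of latching corrects itself. Second, a neuron can be reused many times as long as no unintended triangle appears in the connectivity graph. This connects latching with the extremal problem of Ruzsa and Szemer\'edi \cite{RS}. We use both their removal lemma and their idea of building graphs from the sets of Behrend \cite{Behrend}. The additional combinatorial difficulty is to thread all the cliques of such a graph on a single chain.

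\section{Materials and Methods}

We use the equations of \cite{CKL} for the firing rates $x_i\in[0,1]$ and the synaptic resources $s_i$ of $N$ neurons:
\begin{align}
\dot x_i&=x_i(1-x_i)\,h_i(x,s)+\zeta_i(t)(1-2x_i),\label{eq:x}\\
h_i(x,s)&=-\mu x_i-I-\lambda\sum_j x_j+\sum_j J_{ij}s_jx_j,\nonumber\\
\dot s_i&=\frac{1-s_i}{\tau_r}-Ux_is_i=\eps\big[S(1-s_i)-(1-S)x_is_i\big].\label{eq:s}
\end{align}
Here $I$ and $\lambda$ are the tonic and the feedback inhibition, $\mu$ is the inverse gain, and $\zeta_i$ is noise. The number $S=(1+U\tau_r)^{-1}\in(0,1)$ is the level to which an active synapse decays, and $\eps=U+1/\tau_r$ is the rate of decay. The set $[0,1]^N\times[S,1]^N$ is invariant.

We identify a pattern with its set $A$ of active neurons and with the corresponding vertex of the cube. Distances are measured in the maximum norm. The network is \emph{Hebbian} if, for some finite list of learned patterns,
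\begin{equation}\label{eq:hebb}
J_{ij}=\text{the number of learned patterns containing both $i$ and $j$.}
\end{equation}
This is the rule of \cite{CKL}, diagonal included.

\subsection{Noise}
As in \cite{CKL}, noise pushes the firing rates towards the interior of $[0,1]$. We make no statistical assumption. A \emph{noise of level $\eta$} is any family of measurable functions with
\[
0\le\zeta_i(t)\le\eta,\qquad \int_t^{t+1}\zeta_i\ge\eta^2\qquad\text{for all $i$ and $t\geq 0$.}
\]
The lower bound keeps the state from lingering at a pattern that has lost its stability.

\subsection{Eigenvalues and heteroclinic chains}
Without noise and with $s$ frozen, each vertex $A$ is an equilibrium of \eqref{eq:x}. Its eigenvalue in direction $i$ is $h_i(A,s)$ if $i\notin A$, and $-h_i(A,s)$ if $i\in A$. We call $A$ stable when all its eigenvalues are negative.

The following definition formalizes the concatenations of elementary chains in \cite{CKL}. Let $A_0,A_1,\dots$ be patterns of $m$ neurons, where $A_{n+1}$ arises from $A_n$ by removing a neuron $a_n$ and adding a neuron $f_n\notin A_n$. The overlap $\hat A_n=A_n\cap A_{n+1}$, which has $m-1$ neurons, is the \emph{transition pattern}. The sequence is a \emph{heteroclinic chain} if there are times $t_0<t_1<\cdots$ and a solution $s(t)\in[S,1]^N$ of \eqref{eq:s}, with $x=A_n$ on $[t_n,t_{n+1})$, such that:
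\begin{itemize}
\item[(H0)] each $A_n$ is stable without depression, that is, for $s=(1,\dots,1)$;
\item[(H1)] the eigenvalues of $A_n$ are negative on $[t_n,t_{n+1}]$, except that the one in direction $a_n$ vanishes at $t_{n+1}$;
\item[(H2)] at time $t_{n+1}$ the eigenvalue of $\hat A_n$ in direction $f_n$ is positive and all its other eigenvalues are negative.
\end{itemize}
For the last pattern of a finite chain, (H1) and (H2) are replaced by stability at the time it is reached. Since $h$ is affine in $x$, the edges $A_n\to\hat A_n\to A_{n+1}$ are connecting trajectories for $s=s(t_{n+1})$.

\medskip
\noindent{\bf Problem}: how many distinct learned patterns can a chain visit in a Hebbian network of $N$ neurons, and can long chains be robust?
\medskip

For a positive integer $W$, let $L_m(N,W)$ be the largest number of distinct patterns in a heteroclinic chain of learned patterns of size $m$. The maximum is over all Hebbian networks with at most $N$ neurons, all $U,\tau_r>0$, and all $\mu,I,\lambda\ge0$ with $I+m\lambda\le W$. Further learned patterns, of any size and with repetitions, are allowed outside the chain.

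\subsection{Tracks}
Our chains consist of the \emph{windows} $A_n=\{v_{n-m+1},\dots,v_n\}$ of a sequence of neurons $(v_n)_{n\in\Z}$ with period $P$. Let $m\ge3$ and $\ell\ge3m$. We call the sequence an \emph{$(m,r,\ell)$-track} if:
\begin{itemize}
\item[(T1)] each neuron occurs exactly $r$ times per period, and its occurrences are at least $\ell$ steps apart;
\item[(T2)] the pairs $\{v_n,v_{n+j}\}$ with $0\le n<P$ and $1\le j<m$ are all distinct;
\item[(T3)] in the graph $\Gamma$ formed by these pairs, every triangle is contained in a window.
\end{itemize}
The learned patterns are the $P=rN$ windows and nothing else. By (T1) and (T2), the rule \eqref{eq:hebb} gives the symmetric matrix $J^0$ with
\begin{equation}\label{eq:J0}
J^0_{ii}=D:=mr,\qquad J^0_{v_n,v_{n+j}}=m-j\quad(1\le j<m),
\end{equation}
and with zero weight on all other pairs. The windows are distinct, because $A_n$ contains a single pair of weight one, which determines $n$ modulo $P$. Also $r\le N$ by (T2).

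\section{Results}

\begin{Theorem}[Latching capacity]\label{th:cap}
\leavevmode
\begin{itemize}
\item[(a)] $L_2(N,W)\le W$ for all $N$.
\item[(b)] For every $m\ge3$ there is a constant $C$ such that, for $W\ge m^2/2$ and all large $N$,
\[
N^2\exp\big(-C(\log N)^{2/3}\big)\le L_m(N,W)\le WN^2 .
\]
The lower bound holds for every prescribed value of $U\tau_r>0$, with a cyclic chain that visits all the learned patterns.
\item[(c)] $L_3(N,W)=o(N^2)$ as $N\to\infty$, for every fixed $W$.
\end{itemize}
\end{Theorem}

Part (a) is a direct consequence of the increasing weights found in \cite{CKL}. Part (c) shows that the loss in (b) cannot be replaced by a constant factor when $m=3$. The upper bounds are proved in Appendix~\ref{ap:upper}. The lower bound follows from the next two theorems, which say more.

Fix $q\in(0,1)$ and suppose that a new neuron is recruited every $\eps^{-1}\log(1/q)$ units of time. Just before a transition, the $j$th youngest active neuron then has resources
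\[
\bar s_j=S+(1-S)q^j,\qquad j=1,\dots,m.
\]
If these resources are $u_1,\dots,u_m$, the transition pattern sends the inputs
\[
\Lambda^+(u)=\sum_{j=1}^{m-1}(m-j)u_j,\qquad \Lambda^-(u)=\sum_{j=1}^{m-1}ju_j
\]
to the next neuron of the track and to the one just released, respectively. Their difference is
\begin{equation}\label{eq:arrow}
\Lambda^+(u)-\Lambda^-(u)=\sum_{1\le j<m/2}(m-2j)(u_j-u_{m-j}).
\end{equation}
It vanishes identically for $m=2$, and it is positive at $u=\bar s$ for every $m\ge3$. We place the inhibition in this gap:
\begin{equation}\label{eq:cond}
I>0,\qquad\lambda>1,\qquad \binom m2-1<\Lambda^-(\bar s)<I+(m-1)\lambda<\Lambda^+(\bar s),
\end{equation}
and we relate the inverse gain to $q$ by
\begin{equation}\label{eq:mu}
\mu=D\bar s_m+\Lambda^-(\bar s)-I-m\lambda .
\end{equation}
Conditions \eqref{eq:cond} are open and do not involve the network. They can be met for every $m\ge3$ and $S\in(0,1)$, since $\Lambda^\pm(\bar s)\to\binom m2$ as $q\to1$ and $\binom m2-1\ge m-1$. They imply $\lambda<m/2$ and $I+m\lambda<m^2/2$. Hence $\mu\ge m\bar s_m-m/2-(\Lambda^+(\bar s)-\Lambda^-(\bar s))$, which is positive for $q$ close to $1$. Equation \eqref{eq:mu} does not tune $\mu$ to a single value: as $q$ runs through its admissible interval, $\mu$ covers an interval of length proportional to $D$.

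The direction of recall is given by the prime. A \emph{$\delta$-cue} starts from the rested network, $x=0$ and $s=(1,\dots,1)$, and switches on the neurons $v_{1-m},\dots,v_0$ at times $t_{1-m}<\dots<t_0=0$ with $|\eps t_k-k\log(1/q)|\le\delta$. It holds them on until time $0$, and the network is autonomous from then on. Thus $s_{v_k}(0)=S+(1-S)e^{\eps t_k}$ for these $m$ neurons, and $s_i(0)=1$ for all others.

\begin{Theorem}[Robust replay]\label{th:replay}
Let $m\ge3$ and let $S,q,I,\lambda$ satisfy \eqref{eq:cond}. There are $\delta>0$ and $C_0$, depending only on these five numbers, with the following property. Take any $(m,r,\ell)$-track on $N$ neurons with $\ell\ge C_0\log(2r)$, and define $\mu$ by \eqref{eq:mu}. Let $J$ be any matrix, symmetric or not, with $|J_{ij}-J^0_{ij}|\le\delta$ for all $i,j$. Let $s(0)$ be produced by a $\delta$-cue.
\begin{itemize}
\item[(a)] The windows $A_0,A_1,A_2,\dots$ form an infinite heteroclinic chain starting from $s(0)$.
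\item[(b)] Suppose that
\[
0<\eta\le\frac1{C_0N},\qquad \eps\le\frac1{C_0\,r\log(1/\eta)},\qquad |x(0)-A_0|\le\eta .
\]
Then for every noise of level $\eta$ there are times $0=t_0<t_1<\cdots$ such that the solution of \eqref{eq:x}--\eqref{eq:s} satisfies $|x(t_n)-A_n|\le C_0\eta$ for all $n$. On $[t_n,t_{n+1}]$ it stays within $1/100$ of the edges $A_n\to\hat A_n\to A_{n+1}$, and $t_{n+1}-t_n$ is within one percent of $\eps^{-1}\log(1/q)$.
\end{itemize}
\end{Theorem}

To store a message we use population coding. Each neuron is labelled with a letter, and the output of the network is the sequence of labels of the neurons it recruits.

\begin{Theorem}[Long tracks]\label{th:words}
Fix $m\ge3$ and a finite alphabet $\Sigma$. There is a constant $C$ such that for every large $N$ there is a labelled set of at most $N$ neurons with the following property. Every word over $\Sigma$ of length at most $N^2\exp(-C(\log N)^{2/3})$ is spelled by the terms $v_1,v_2,\dots$, within one period, of an $(m,r,\ell)$-track on these neurons with $\ell\ge(\log N)^2$.
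\end{Theorem}

Theorems~\ref{th:replay} and~\ref{th:words} are proved in Appendices~\ref{ap:replay} and~\ref{ap:tracks}. Since $r\le N$, the tracks of Theorem~\ref{th:words} satisfy $\ell\ge C_0\log(2r)$ for large $N$. Theorem~\ref{th:replay}(a), with $J=J^0$ and $q$ close to $1$, then gives the lower bound in Theorem~\ref{th:cap}(b). Theorem~\ref{th:replay}(b) shows that the noisy network recites the word.

\subsection{A simple example: a ring with three active neurons}
The sequence $v_n=n \bmod N$ is a $(3,1,N)$-track for $N\ge9$. Its Hebbian matrix is circulant, with nonzero entries $1,2,3,2,1$ in each row, so no weight increases along the chain. Take $U\tau_r=4$, as in the five-neuron example of \cite{CKL}, and $q=0.85$. Then $\bar s=(0.88,\,0.778,\,0.6913)$, and the inhibition must satisfy
\[
2.436<I+2\lambda<2.538 .
\]
One admissible choice is $I=0.29$, $\lambda=1.1$, $\mu=0.9199$. At $\bar s$ the transition pattern has eigenvalue $0.048$ in the forward direction and $-0.054$ in the backward direction. The same values of $I,\lambda,\mu$ work for all sufficiently long rings.

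If neurons are fully recovered when recruited, the oldest one loses stability at the time $t_{n+1}$ given by
\[
(q+2q^2+3q^3)\,e^{\eps t_{n+1}}=e^{\eps t_n}+2e^{\eps t_{n-1}}+3e^{\eps t_{n-2}} .
\]
Each term of the sequence $q^ne^{\eps t_n}$ is therefore a weighted mean of the three preceding ones, and irregularities of timing are averaged out. The general proof rests on this fact.

\section{Discussion}

Among chains that exchange one neuron at a time, and for bounded inhibition, an overlap of two neurons is necessary and sufficient for unbounded length. Any positive amount of depression is then enough. The symmetry of the Hebbian rule does not have to be paid for with additional neurons: a chain of $P$ memories fits in $P^{1/2+o(1)}$ neurons, and this exponent is optimal.

\subsection{Direction and speed of priming}
The reversal of a track is a track with the same Hebbian matrix. By Theorem~\ref{th:replay}, one network therefore replays its sequence from any starting point and in either direction, according to the order of the cue. The long-term weights store which items are adjacent, while the direction is held in the short-term state of the shared neurons. By \eqref{eq:mu}, $q$ increases with $\mu$. Within the admissible range, lowering the gain thus speeds up recall without changing its content.

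\subsection{Restrictions of the results}
The upper bounds concern heteroclinic chains as defined above. They do not cover the excitable connections of \cite{KE1} or transitions through the interior of a face. The tracks of nearly quadratic length are designed, and we make no claim about random codes. They have a large self-coupling $D=mr$, so the fixed tolerance $\delta$ is a small relative tolerance on the diagonal. They also need depression to be slow in proportion to $r$, and $\mu,U,\tau_r$ are taken equal for all neurons. We do not know whether $L_m(N,W)=o(N^2)$ for $m\ge4$.

\appendix
\section{Derivation of the upper bounds}\label{ap:upper}

Consider a heteroclinic chain of learned patterns in a Hebbian network. Condition (H0), applied in direction $f_n$, gives
\begin{equation}\label{eq:light}
\sum_{j\in A_n}J_{f_nj}<I+m\lambda\le W .
\end{equation}

\paragraph{The case $m=2$.} For a transition $\{a,b\}\to\{b\}\to\{b,f\}$, condition (H2) gives $J_{ab}s_b<I+\lambda<J_{fb}s_b$. As observed in \cite{CKL}, the weight joining the two active neurons therefore increases at each transition. It is a positive integer, and it is less than $W$ after each transition by \eqref{eq:light}. This proves Theorem~\ref{th:cap}(a).

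\paragraph{The case $m\ge3$.} By \eqref{eq:light}, each pattern $A_{n+1}$ contains a pair of weight less than $W$. By \eqref{eq:hebb}, such a pair lies in fewer than $W$ learned patterns. The chain thus has at most $1+(W-1)\binom N2\le WN^2$ distinct patterns.

\paragraph{The case $m=3$.} We use the triangle removal lemma \cite{RS}: for every $\theta>0$ there is $\theta'>0$ such that a graph on $k$ vertices with at most $\theta'k^3$ triangles can be made triangle-free by deleting at most $\theta k^2$ edges.

For each distinct pattern of the chain other than $A_0$, select one transition leading to it. Record it as a triple $(b,c,f)$, where $\{b,c\}$ is the transition pattern, $b<c$, and $f$ is the recruited neuron. Call $(J_{fb},J_{fc})$ the type of the triple. By \eqref{eq:light} there are at most $W^2$ types. Fix one, and form a tripartite graph on three copies of the set of neurons by drawing a triangle for each triple of this type.

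Let $(b,c,e)$ be any triangle of this graph. Its edge $(b,c)$ belongs to a selected triple $(b,c,f)$. Its other two edges show that $e\notin\{b,c\}$, $J_{eb}=J_{fb}$ and $J_{ec}=J_{fc}$. The eigenvalues of $\{b,c\}$ in directions $e$ and $f$ are then equal for every $s$, and (H2) forces $e=f$. So the triangles are exactly the selected triples of this type, and each edge $(b,c)$ lies in only one of them. In particular there are at most $N^2$ triangles, and by the removal lemma some $o(N^2)$ edges meet all of them. An edge $(b,f)$ or $(c,f)$ lies in fewer than $W$ triangles, by \eqref{eq:hebb} and \eqref{eq:light}. Hence there are $o(N^2)$ triples of each type, which proves Theorem~\ref{th:cap}(c). \qed

\section{Proof of robust replay}\label{ap:replay}

In this appendix the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m,S,q,I,\lambda$. We put $\Theta=I+(m-1)\lambda$ and write $h^0$ for the input $h$ computed with the matrix $J^0$. When discussing step $n$ we abbreviate
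\[
a=v_{n+1-m},\qquad f=v_{n+1},\qquad u_j=s_{v_{n+1-j}}\quad(1\le j\le m).
\]
Put $w_j=j$ for $j<m$ and $w_m=D$. By \eqref{eq:J0} and \eqref{eq:mu}, the input to the oldest active neuron is
\begin{equation}\label{eq:H}
H:=h^0_a(A_n,s)=\sum_{j=1}^m w_j(u_j-\bar s_j).
\end{equation}

\subsection{Eigenvalues along a track}

\begin{Lemma}\label{le:local}
Let $X$ consist of at most $m$ consecutive terms $v_i$ of a track, and let $e\notin X$ have at least two neighbours in $X$ in the graph $\Gamma$. Then $e=v_k$ for an index $k$ such that $J^0_{e,v_i}=\max(m-|k-i|,0)$ for all terms $v_i$ of $X$. In particular $J^0_{af}=0$.
\end{Lemma}

\begin{proof}
Let $v_i,v_{i'}\in X$ be neighbours of $e$. By (T3) the three neurons lie in a window. By (T2), after a shift by a multiple of $P$, this window contains the indices $i$ and $i'$ themselves. So $e=v_k$ with $|k-i|<m$ and $|k-i'|<m$. If we keep $i$ and let $v_{i'}$ run through the other neighbours, $k$ does not change, by (T1). Now use \eqref{eq:J0}. The last assertion is the case $X=A_n$, $e=f$.
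\end{proof}

\begin{Lemma}\label{le:eig}
Let $s\in[S,1]^N$.
\begin{itemize}
\item[(i)] For $e\notin A_n$ we have $h^0_e(A_n,s)\le\binom m2-\Theta-\lambda$.
\item[(ii)] We have $h^0_a(\hat A_n,s)=\Lambda^-(u)-\Theta$ and $h^0_f(\hat A_n,s)=\Lambda^+(u)-\Theta$. Every other $e\notin\hat A_n$ has $h^0_e(\hat A_n,s)\le\binom m2-1-\Theta$.
\item[(iii)] If $u_1\ge\dots\ge u_m$, then every $i\in\hat A_n$ has
\[
h^0_i(A_n,s)\ge H+u_1-u_2,\qquad h^0_i(\hat A_n,s)\ge H+\lambda-1 .
\]
\item[(iv)] If also $s_f\ge u_1$, then every $i\in A_{n+1}$ has $h^0_i(A_{n+1},s)\ge H+s_f-u_1$.
\end{itemize}
\end{Lemma}

\begin{proof}
A neuron with at most one neighbour in a pattern receives a total weight of at most $m-1$ from it. Otherwise Lemma~\ref{le:local} applies. The total weight from $A_n$ is then at most $1+\dots+(m-1)=\binom m2$. The total weight from $\hat A_n$ is at most $\binom{m-1}2$, unless the neuron is $a$ or $f$. Both $m-1$ and $\binom{m-1}2$ are at most $\binom m2-1$. This proves (i) and (ii).

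For (iii), let $i=v_{n+1-j}$ with $j<m$. By \eqref{eq:J0},
\[
h^0_i(A_n,s)-H=(D-m)(u_j-u_m)+\sum_{k=1}^m\varphi_ku_k,\qquad\varphi_k=m-k-|j-k| .
\]
The first term is nonnegative. The $\varphi_k$ are nonincreasing, and their partial sums $\Phi_k$ satisfy $\Phi_1=m-j\ge1$ and $\Phi_m=(j-1)(m-j)\ge j-1$. By concavity all $\Phi_k$ are nonnegative, so
\[
\sum_k\varphi_ku_k=\sum_{k<m}\Phi_k(u_k-u_{k+1})+\Phi_mu_m\ge u_1-u_2+(j-1)u_m .
\]
This gives the first inequality. Switching off $a$ adds $\lambda-ju_m$ to $h_i^0$, which gives the second.

For (iv), the resources in $A_{n+1}$ are $(s_f,u_1,\dots,u_{m-1})$. This vector is nonincreasing and dominates $u$ in each coordinate. By \eqref{eq:H} the oldest neuron of $A_{n+1}$ has input at least $H+s_f-u_1$. By (iii) at step $n+1$, the others have at least as much.
\end{proof}

The upper bounds in (i) and (ii) are negative by \eqref{eq:cond}. Without depression, \eqref{eq:H} gives $H\ge1-\bar s_m>0$. Replacing $J^0$ by $J$ changes the eigenvalues of a window by at most $m\delta$. Thus (i) and (iii) prove (H0) when $\delta$ is small.

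\subsection{A single noisy unit}

We shall fix small constants $\omega$, $\gamma\le1/100$ and $\delta$, in this order, each sufficiently small in terms of the preceding ones. The large constant $C_0$ is chosen last. Put
\[
\Delta=\frac\delta D,\qquad\beta=\frac{4\eta}\delta,\qquad T=\frac{10}\delta\log\frac1\eta,\qquad T_\gamma=\frac4\delta\log\frac1\gamma .
\]
Since $D\le mN$, the hypotheses of Theorem~\ref{th:replay}(b) give, for large $C_0$,
\begin{equation}\label{eq:small}
N\beta\le\delta,\qquad\beta\le S\Delta/2,\qquad T_\gamma\le T\le\Delta/\eps .
\end{equation}
They also make $\eta/\Delta\le m/(C_0\delta)$ as small as we wish.

Both $y=x_i$ and $y=1-x_i$ satisfy an equation
\[
\dot y=y(1-y)\sigma(t)+\zeta_i(t)(1-2y),
\]
with $\sigma=h_i$ and $\sigma=-h_i$ respectively.

\begin{Lemma}\label{le:unit}
(i) If $\sigma\le-\delta$ whenever $y=\beta$, then $y$ cannot cross $\beta$ upwards.

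(ii) If $\sigma\ge\delta$ whenever $y\le1-\beta$, then $y$ is nondecreasing until it reaches $1-\beta$. It does so within time $T$, and it stays in $[1-\beta,1]$ afterwards. The passage from $\gamma$ to $1-\gamma$ takes at most $T_\gamma$.
\end{Lemma}

\begin{proof}
In (i), at $y=\beta$ we have $\dot y\le-\beta\delta/2+\eta<0$. In (ii), the noise term is nonnegative for $y\le1/2$. For $1/2\le y\le1-\beta$ its size is at most $\eta\le\delta y(1-y)/2$. So $\log(y/(1-y))$ grows at rate at least $\delta/2$ until $y=1-\beta$. Moreover $\dot y\ge\zeta_i/2$ while $y\le1/4$, so $y\ge\eta^2/2$ after one unit of time. The two time bounds follow. Finally apply (i) to $1-y$.
\end{proof}

Suppose that all coordinates other than $x_a,x_f$ are within $\beta$ of their values in $A_n$. We may then replace them by those values, and $J$ by $J^0$, at the cost of an error $O(N\beta+\delta)=O(\delta)$ in each $h_i$. The same replacement is allowed for $x_a$ or $x_f$ when it is within $\Delta$ of $0$ or $1$, because $|\mu|=O(D)$.

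For the synapses put $z_i=(s_i-S)/(1-S)$. Equation \eqref{eq:s} gives
\begin{equation}\label{eq:syn}
\dot z_i=\eps\big(-z_i+(1-x_i)s_i\big),\qquad \frac{d}{dt}(1-s_i)\le\eps\big(-S(1-s_i)+x_i\big),\qquad|\dot s_i|\le\eps .
\end{equation}

\subsection{The predicted switching time}

We prove Theorem~\ref{th:replay}(b) by induction on $n$. Put $C_1=2/(S(1-S))$ and
\[
E_k=q^ke^{\eps t_k},\qquad\omega_n=\frac{\max_{n-m<k\le n}E_k}{\min_{n-m<k\le n}E_k}-1 .
\]
The induction hypotheses at time $t_n$ are:
\begin{itemize}
\item[(I1)] $|x(t_n)-A_n|\le\beta$;
\item[(I2)] $|z_{v_k}(t_n)-e^{-\eps(t_n-t_k)}|\le C_1\Delta$ for $n-m<k\le n$;
\item[(I3)] $\omega_n\le2\omega$;
\item[(I4)] $1-s_f(t_n)\le\Delta$.
\end{itemize}
They hold for $n=0$, where in fact $\omega_0\le e^{2\delta}-1\le\omega$. By the first equation in \eqref{eq:syn}, the estimate (I2) for $v_k$ persists at later times as long as $x_{v_k}\ge1-\beta$.

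Let $\tilde u_j(t)=S+(1-S)e^{-\eps(t-t_{n+1-j})}$, and let $\tilde H(t)$ be the value of \eqref{eq:H} at $\tilde u(t)$. Put
\[
Q=\sum_{j=1}^mw_jq^j,\qquad\pi_j=\frac{w_jq^j}Q .
\]
Then $cD\le Q\le CD$, $\sum_j\pi_j=1$ and $\pi_j\ge c/D$. Substitution gives
\begin{equation}\label{eq:tstar}
\tilde H(t)=(1-S)Q\big(e^{-\eps(t-t^*)}-1\big),\quad\text{where}\quad q^{n+1}e^{\eps t^*}=\sum_{j=1}^m\pi_jE_{n+1-j}.
\end{equation}
By (I3), $\eps(t^*-t_{n+1-j})=j\log(1/q)+O(\omega)$, and so $\tilde u(t^*)=\bar s+O(\omega)$. In view of \eqref{eq:cond}, there is $\kappa>0$, depending only on the five parameters, such that for small $\omega$ each of
\begin{equation}\label{eq:margins}
\lambda-1,\quad\Theta-\tbinom m2+1,\quad\Lambda^+(\tilde u(t^*))-\Theta,\quad\Theta-\Lambda^-(\tilde u(t^*)),\quad1-\tilde u_1(t^*),\quad\tilde u_j(t)-\tilde u_{j+1}(t)
\end{equation}
is at least $2\kappa$. In the last entry, $j<m$ and $t_n\le t\le t^*+1/\eps$.

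\subsection{The transition from one pattern to the next}

\paragraph{Residence at $A_n$.} Let $t^-=t^*-R\Delta/\eps$, for a constant $R$ to be chosen. On $[t_n,t^-]$, as long as $|x-A_n|\le\beta$, we have $u=\tilde u+O(\Delta)$ and hence $H=\tilde H+O(\delta)$. The constants here do not depend on $R$, whereas $\tilde H\ge cR\delta$ by \eqref{eq:tstar}. Fix $R$ so large that $h_a\ge\delta$ and $H\geq0$. For small $\delta$ we have $t^->t_n$. By Lemma~\ref{le:eig}(i),(iii) and \eqref{eq:margins}, the other eigenvalues of $A_n$ are at most $-\kappa$. Lemma~\ref{le:unit}(i) now shows that $|x-A_n|\le\beta$ on all of $[t_n,t^-]$. At the end of this interval $H(t^-)=O(\delta)$, and $1-s_f(t^-)\le\Delta$ by (I4), \eqref{eq:small} and \eqref{eq:syn}.

\paragraph{Signs during the transition.} We next work on the interval
\[
\mathcal I=[\,t^-,\ t^-+(R'+3)\Delta/\eps\,],
\]
where $R'$ will be chosen below in terms of the five parameters only. Since $|\dot s_i|\le\eps$, on $\mathcal I$ we have
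\[
u=\tilde u(t^*)+O(\Delta),\qquad s_f=1-O(\Delta),\qquad H=O(\delta).
\]
For small $\delta$, Lemma~\ref{le:eig} and \eqref{eq:margins} give the following signs for the matrix $J^0$ throughout $\mathcal I$.
\begin{itemize}
\item In every direction other than $a$ and $f$, the eigenvalues of $A_n$, $\hat A_n$ and $A_{n+1}$ are at most $-\kappa$.
\item $h^0_a(\hat A_n,s)\le-\kappa$ and $h^0_f(A_n,s)\le-\kappa$.
\item $h^0_f(\hat A_n,s)\ge\kappa$ and $h^0_f(A_{n+1},s)\ge\kappa$.
\end{itemize}
We argue up to the first time at which a coordinate other than $x_a,x_f$ moves farther than $\beta$ from its value in $A_n$. We shall see that this does not happen before the transition is complete. As $h$ is affine in $x$ and $J^0_{af}=0$,
\begin{align}
-h_a&\ge\kappa(1-x_a)-x_aH-C_2\delta,\label{eq:ha}\\
h_f&\ge\kappa-\lambda x_a-C_2\delta.\label{eq:hf}
\end{align}
The constant $C_2$ comes from the replacement described after Lemma~\ref{le:unit} and does not depend on $R'$.

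\paragraph{Release of $a$.} Take $\gamma\le q^m/4$. On $\mathcal I$ all neurons of $A_n$ have $z_i\ge q^m/2$. While $x_a\ge1-\gamma$, \eqref{eq:syn} gives $\dot z_i\le-\eps q^m/4$ for these neurons, and therefore
\[
\dot H\le-(1-S)q^m\eps D/4 .
\]
Neither this bound nor the bound on $H(t^-)$ involves $R'$. We can thus choose $R'$ such that $H\le-2(C_2+1)\delta$ from time $t^-+R'\Delta/\eps$ on, as long as $x_a$ has not reached $1-\gamma$. Then $-h_a\ge\delta$ by \eqref{eq:ha}. By Lemma~\ref{le:unit}(ii), $x_a$ first reaches $1-\gamma$ at a time
\[
t'\le t^-+R'\Delta/\eps+T .
\]
Whenever $x_a\le1-\gamma$, \eqref{eq:ha} gives $-h_a\ge\kappa\gamma-O(\delta)\ge\delta$. So $x_a$ continues to decrease after $t'$. It reaches $\gamma$ at a time $t''\le t'+T_\gamma$, and it is at most $\beta$ from time $t'+T$ on. Define $t_{n+1}=t''+T$. By \eqref{eq:small}, $t_{n+1}\in\mathcal I$.

\paragraph{Recruitment of $f$.} Before $t'$, whenever $x_f\le\beta$, we have $h_f\le-\kappa+\lambda\gamma+O(\delta)\le-\delta$. Hence $x_f\le\beta$ until $t'$. While $x_f\le\Delta$ we have $h_f=O(1)$. Gronwall's inequality then gives, on $[t',t'']$,
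\[
x_f\le e^{CT_\gamma}(\beta+\eta T_\gamma)<\Delta,
\]
because $T_\gamma$ is fixed before $C_0$ and $\eta/\Delta$ is as small as we wish. After $t''$ we have $x_a\le\gamma$, so $h_f\ge\delta$ by \eqref{eq:hf}. Lemma~\ref{le:unit}(ii) gives $x_f(t_{n+1})\ge1-\beta$.

\paragraph{The other neurons.} At each of these times either $x_f\le\Delta$ or $x_a\le\gamma$. So $x$ stays within $\gamma$ of the two edges $A_n\to\hat A_n\to A_{n+1}$. For $i\ne a,f$ the input $h_i^0$ is affine in $(x_a,x_f)$ with slopes $O(1)$, and it has the stabilizing sign, with margin $\kappa$, at the three vertices. Along the solution $h_i$ therefore keeps this sign, with margin $\kappa-O(\gamma)\ge\delta$. By Lemma~\ref{le:unit}(i), none of these coordinates moves farther than $\beta$ from its value. The argument is thus valid on all of $[t^-,t_{n+1}]$.

\subsection{Continuation for all time}

We have proved (I1) at step $n+1$. Hypothesis (I2) persists for the neurons of $\hat A_n$. For the new neuron, $x_f\le\Delta$ on $[t_n,t'']$, so (I4) and \eqref{eq:syn} give $1-s_f(t'')\le\Delta/S$. Since $\eps T\le\Delta$, we get $1-s_f(t_{n+1})\le2\Delta/S$, which is (I2) for $v_{n+1}$.

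For (I3), note that $\eps(t_{n+1}-t^*)=O(\Delta)$. By \eqref{eq:tstar},
\begin{equation}\label{eq:rec}
E_{n+1}=\big(1+O(\delta/D)\big)\sum_{j=1}^m\pi_jE_{n+1-j},
\end{equation}
and the same relation holds at all earlier steps. Iterate it from an index $k$, for as many steps as have been completed. For $1\le j\le m$, the number $E_{k+j}$ is $1+O(\delta/D)$ times a convex combination of $E_{k-m+1},\dots,E_k$, in which $E_k$ has weight at least $\pi_j\ge c/D$. This common weight contracts the range, as in Doeblin's argument for Markov chains. We obtain
\[
\omega_{k+j}\le\omega_k+\frac{C\delta}D\quad(1\le j\le m),\qquad\omega_{k+m}\le\Big(1-\frac cD\Big)\omega_k+\frac{C\delta}D .
\]
The contraction and the error carry the same factor $1/D$, which is why $\delta$ can be independent of the network. If $C\delta\le\min(c,1)\,\omega$, then $\omega_0\le\omega$ implies $\omega_k\le\omega$ at all multiples of $m$ and $\omega_k\le2\omega$ in between. This proves (I3). It also shows that
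\begin{equation}\label{eq:dwell}
|\eps(t_{k+1}-t_k)-\log(1/q)|\le2\omega
\end{equation}
at all steps so far.

For (I4), let $e=v_{n+2}$. If $e$ is none of $v_{1-m},\dots,v_{n+1}$, then $s_e(0)=1$ and $x_e\le\beta$ since time $0$. Otherwise, by (T1), $x_e\le\beta$ during at least the last $\ell-m-1$ steps. In both cases \eqref{eq:syn}, \eqref{eq:dwell} and \eqref{eq:small} give
\[
1-s_e(t_{n+1})\le e^{-c(\ell-m-1)}+\beta/S\le\Delta,
\]
since $\ell\ge C_0\log(2r)$. This closes the induction. Taking $2\omega\le\log(1/q)/100$ and $C_0\ge4/\delta$ completes the proof of Theorem~\ref{th:replay}(b).

For part (a) we run the same induction on (I2)--(I4), with $x=A_n$ exactly between switches and $\beta=0$. For $t\ge t_n$ we then have $u=\tilde u+O(\Delta)$ and $h_a(A_n,s(t))=\tilde H(t)+O(\delta)$. By \eqref{eq:tstar}, this function is positive at $t_n$ and has a first zero $t_{n+1}$, with $\eps(t_{n+1}-t^*)=O(\Delta)$. Lemma~\ref{le:eig} and \eqref{eq:margins} give (H1) and (H2). Since $1-s_f(t_{n+1})\le\Delta$, hypothesis (I2) holds at the next step. Relation \eqref{eq:rec} holds too, and (I3) and (I4) follow as above. No restriction on $\eps$ is needed here. Condition (H0) was checked after Lemma~\ref{le:eig}. \qed

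\section{Construction of long tracks}\label{ap:tracks}

In this appendix the constants depend only on $m$ and $|\Sigma|$.

\subsection{Ingredients}
We need Behrend's construction \cite{Behrend} in the following form. For large $M$ there is a set $B\subset\{0,\dots,M-1\}$ with $|B|\ge M\exp(-C\sqrt{\log M})$ such that
\begin{equation}\label{eq:behrend}
\alpha b+\alpha'b'=(\alpha+\alpha')b''\quad\Longrightarrow\quad b=b''
\end{equation}
for all $b,b',b''\in B$ and all integers $\alpha\ge1$, $\alpha'\ge0$ with $\alpha+\alpha'\le m$. To see this, let $k=\lceil\sqrt{\log M}\rceil$ and $Y=\lfloor M^{1/k}/m\rfloor$. Consider the integers with $k$ digits in base $mY$, all less than $Y$. At least $Y^k/(kY^2)$ of their digit vectors lie on one sphere about the origin. For these integers the equation in \eqref{eq:behrend} involves no carries, and the conclusion follows from the strict convexity of the ball. By Bertrand's postulate we may discard at most half of $B$ and assume that $|B|$ is prime.

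Given a large $N$, let $d=\lceil(\log N)^{1/3}\rceil$, and let $\ell$ be the least multiple of $d+m$ that is at least $(\log N)^2$. Let $M$ be the largest integer with $2|\Sigma|\ell(mM)^{d+m}\le N$. Put $K=mM$ and choose a prime $p$ with $K^{d+m}<p\le2K^{d+m}$. Then $\log M\sim(\log N)^{2/3}$ and $3m\le\ell<|B|<p$.

Let $r=|B|^d$, and let $(b_n)$ be a de Bruijn sequence of order $d$ over $B$ \cite{deBruijn}. This means that it has period $r$ and that the block $b_n,\dots,b_{n+d-1}$ determines $n$ modulo $r$.

\subsection{An unlabelled track}
Write $\langle k\rangle\in\{0,\dots,d+m-1\}$ for the residue of $k$ modulo $d+m$, and set
\[
g_n=\sum_{i=0}^{d-1}b_{n+i}K^{\langle n+i\rangle}.
\]
This sequence has period $\ell r$. Define $\phi_n\in\Z/p$ by $\phi_0=0$ and $\phi_{n+1}=\phi_n+g_n+\iota$. Here $\iota\in\{0,1\}$ is chosen so that $\phi_{\ell r}\ne0$, which is possible because $p$ does not divide $\ell r$. The neurons are the elements of $\Z/\ell\times\Z/p$, and we call the first coordinate the \emph{layer}. The track is
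\[
v_n=(n\bmod\ell,\ \phi_n),\qquad P=\ell rp .
\]

\paragraph{Condition (T1).} The numbers $\ell$ and $r$ are coprime, and $\phi_{n+k\ell r}=\phi_n+k\phi_{\ell r}$. Therefore
\begin{equation}\label{eq:inj}
v_n\text{ and }n\bmod r\text{ together determine }n\bmod P .
\end{equation}
By counting, $n\mapsto(v_n,\,n\bmod r)$ is a bijection from $\Z/P$ to $\Z/\ell\times\Z/p\times\Z/r$. So each neuron occurs $r$ times per period. Its occurrences differ by multiples of $\ell$.

\paragraph{Condition (T2).} For $1\le j<m$ put $G_j(n)=g_n+\dots+g_{n+j-1}$, so that
\[
G_j(n)\equiv\phi_{n+j}-\phi_n-j\iota\pmod p .
\]
This sum involves fewer than $d+m$ consecutive terms $b_{n+i}$, which occupy different digits in base $K$. Each occurs at most $j$ times, so there are no carries and $0\le G_j(n)<p$. For $0\le i<d$, the digit in position $\langle n+i\rangle$ is $\alpha b_{n+i}$, where $\alpha\ge1$ depends only on $i$ and $j$.

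Suppose we are given the pair $\{v_n,v_{n+j}\}$. The two layers determine $j$, the order of the two neurons, and $n$ modulo $\ell$. The second coordinates then determine $G_j(n)$, hence $b_n,\dots,b_{n+d-1}$, hence $n$ modulo $r$. By \eqref{eq:inj} the pair determines $n$ modulo $P$.

\paragraph{Condition (T3).} The three layers of a triangle cut the cycle $\Z/\ell$ into three arcs. The longest has length at least $m$ and its endpoints are the layers of adjacent neurons, so the other two arcs have total length less than $m$. The layers are thus $\tau,\tau+j,\tau+j+k$ with $j,k\ge1$ and $j+k<m$. The edges of the triangle have the form
\[
\{v_n,v_{n+j}\},\qquad\{v_{n'+j},v_{n'+j+k}\},\qquad\{v_{n''},v_{n''+j+k}\},
\]
where $n\equiv n'\equiv n''\equiv\tau\pmod\ell$ and $v_n=v_{n''}$. Going round the triangle gives
\[
G_j(n)+G_k(n'+j)\equiv G_{j+k}(n'')\pmod p .
\]
Each digit on either side is a sum of at most $j+k<m$ elements of $B$. So there are no carries, both sides are less than $p$, and they agree digit by digit. For $0\le i<d$, position $\langle n+i\rangle$ yields
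\[
\alpha b_{n+i}+\alpha'b_{n'+i}=(\alpha+\alpha')b_{n''+i},\qquad\alpha\ge1,\quad\alpha'\ge0,\quad\alpha+\alpha'<m .
\]
By \eqref{eq:behrend}, $b_{n+i}=b_{n''+i}$ for all these $i$. Hence $n\equiv n''$ modulo $r$, and modulo $P$ by \eqref{eq:inj}. The triangle is $\{v_n,v_{n+j},v_{n+j+k}\}$, which lies in a window.

\paragraph{Length.} Since $(1+1/M)^{d+m}\le2$, the maximality of $M$ gives $K^{d+m}\ge N/(4|\Sigma|\ell)$. Therefore
\[
r\ge\frac{K^{d+m}}{K^m\,m^d}\exp\big(-Cd\sqrt{\log M}\big)\ge N\exp\big(-C'(\log N)^{2/3}\big),
\]
and $P=\ell pr\ge N^2\exp(-C''(\log N)^{2/3})$.

\subsection{Writing a word on the track}
Identify $\Sigma$ with a cyclic group. Pad the given word to a word $\chi_1,\dots,\chi_P$, and extend it to all indices by $\chi_{n+P}=\chi_n+1$. Replace each neuron $v$ by the neurons $(v,\chi)$, $\chi\in\Sigma$, where $(v,\chi)$ has label $\chi$. This gives $|\Sigma|\ell p\le N$ neurons, whose labels do not depend on the word. The sequence $\tilde v_n=(v_n,\chi_n)$ has period $|\Sigma|P$ and spells the word. It remains to check that it is a track.

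Each of the $r$ occurrences of $v$ modulo $P$ gives exactly one occurrence of $(v,\chi)$ modulo $|\Sigma|P$, so (T1) holds. A pair $\{\tilde v_n,\tilde v_{n+j}\}$ determines $j$ and $n$ modulo $P$ through its first coordinates, and then $n$ modulo $|\Sigma|P$ through $\chi_n$. This is (T2).

Finally, the edges above $\{v_n,v_{n+j}\}$ are the pairs $\{\tilde v_{n+iP},\tilde v_{n+j+iP}\}$, and they form a perfect matching between the copies of $v_n$ and those of $v_{n+j}$. A triangle of the new graph projects to a triangle $\{v_n,v_{n+j},v_{n+j+k}\}$ in a window of the old track. Choose $n$ modulo $|\Sigma|P$ so that its vertex above $v_n$ is $\tilde v_n$. The matchings force the other two vertices to be $\tilde v_{n+j}$ and $\tilde v_{n+j+k}$. This gives (T3) and proves Theorem~\ref{th:words}. \qed

\end{document}
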